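# A SHORT PROOF OF PERKINS'S ERROR BOUND FOR DYKSTRA'S ALGORITHM ON POLYHEDRAL SETS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that finitely many closed half spaces in a real Hilbert space have a nonempty intersection $H$, and let $x_m$ be the iterates of Dykstra's algorithm started at $x_0$. Perkins gave a finite test which, when passed at step $m$, yields a computable bound on $\|x_m-P_H(x_0)\|$ and a point of $H$ near $P_H(x_0)$. He showed that the test is passed for all large $m$ and that the bounds, suitably selected, tend to zero. We give a short, self-contained proof of this theorem. The bound follows from one inner product inequality at the current iterate, and the same inequality supplies the convergence of the algorithm. The argument also removes a factor of 2 from both the test and the bound.

**Key words.** Dykstra's algorithm, Hildreth's algorithm, projection onto a polyhedron, a posteriori error bound

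**AMS subject classifications.** Primary, 41A65; Secondary, 65F10, 15A39

## 1. Introduction.

Let $z_0,\dots,z_{n-1}$ be unit vectors in a real Hilbert space $X$, let $f_0,\dots,f_{n-1}$ be real numbers, and suppose that the half spaces $H_i=\{x\mid\langle x,z_i\rangle\le f_i\}$ have a nonempty intersection $H$. We write $P_K$ for the projection onto a nonempty closed convex set $K$, and $[m]$ for the residue of $m$ modulo $n$. Starting from $x_0\in X$ and $e_{-n}=\dots=e_{-1}=0$, Dykstra's algorithm computes

$$
x_{m+1}=P_{H_{[m]}}(x_m+e_{m-n}),\qquad e_m=x_m+e_{m-n}-x_{m+1},\qquad m\ge0. \tag{1.1}
$$

For half spaces this is Hildreth's method [6], [8]. The iterates converge to $x^*=P_H(x_0)$ by the theorem of Boyle and Dykstra [1]. Iusem and De Pierro [7] and Deutsch and Hundal [3] proved that the rate is linear.

A rate with an unknown multiplicative constant does not say when to stop. Perkins [10] addressed this with a test on a set of constraints at step $m$. A set that passes gives a computable $\rho_m\ge\|x_m-x^*\|$ and a point of $H$ within $\rho_m$ of $x^*$. If a smallest such set is used at each step, then $\rho_m\to0$, and the point is eventually $x^*$ itself.

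Perkins obtains the bound by showing inductively that all later iterates stay in a certain ball, and then passing to the limit. His proof quotes the Boyle–Dykstra theorem and a result of [3]. We know of no other proof. Later work on the algorithm treats related questions, including an elementary convergence proof for general convex sets [11], rates and contraction factors [9], [15], and stalling [14].

The proof below obtains the bound without looking at later iterates. The test produces a point $p\in H$ at which $x_0-x_m$ is an outward normal to $H$. This alone forces $x^*$ to lie in the ball with diameter $[x_m,p]$. Taking a cluster point of the iterates for $p$ then proves convergence as well. We use only the variational characterization of a projection, the minimum norm property of the generalized inverse, and the Bolzano–Weierstrass theorem.

Section 2 contains the whole proof. Section 3 shows that at most $n+1$ sets need to be tested at each step, treats linearly independent normals, and returns to Perkins's isotone regression example.

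The ingredients are classical. Lemma 2.2 is an instance of the firm nonexpansiveness of $P_H$. Inequalities of this kind underlie the hypercircle method of Prager and Synge [12], its extension to obstacle problems [2], and the safe balls used in screening [13, section 4.3]. The decreasing quantity in Lemma 2.4 comes from [1] and is, up to normalization, the dual objective of [4], [5]. The way inactive constraints are discarded in Theorem 2.5 follows [3, Lemma 3.1] and [10, Lemma 2.12]. Our contribution is to observe that Perkins's test supplies the hypothesis of Lemma 2.2, and to derive his theorem from that lemma.

## 2. Notation, lemmas, and the main theorem.

Put $I=\{0,\dots,n-1\}$ and $s_i(x)=f_i-\langle x,z_i\rangle$, so that $|s_i(x)-s_i(y)|\le\|x-y\|$. Let $B_i=\{x\mid s_i(x)=0\}$ be the boundary of $H_i$, and let $C=\{i\mid x^*\in B_i\}$.

For any $y$, the vector $y-P_{H_i}(y)$ is a nonnegative multiple of $z_i$, and it is nonzero only if $P_{H_i}(y)\in B_i$. Exactly one of $e_{m-n},\dots,e_{m-1}$ has index congruent to $i$ modulo $n$. We may therefore write that vector as $\lambda_{m,i}z_i$ with $\lambda_{m,i}\ge0$. In passing from $m$ to $m+1$, only the multiplier with index $[m]$ can change, and

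$$
s_i(x_{m+1})\ge0,\qquad \lambda_{m+1,i}\,s_i(x_{m+1})=0\qquad\text{for } i=[m]. \tag{2.1}
$$

Summing $x_k-x_{k+1}=e_k-e_{k-n}$ over $0\le k<m$ gives

$$
x_0-x_m=\sum_{i\in I}\lambda_{m,i}z_i. \tag{2.2}
$$

Let $W_m=\{x_k\mid k\ge1,\ m-n<k\le m\}$ be the set of iterates produced by the last $n$ steps.

LEMMA 2.1. *If $m\ge n$, then $W_m$ meets every $H_j$. For any $m$, if $\lambda_{m,j}>0$, then $W_m$ meets $B_j$.*

*Proof.* Choose $k$ with $m-n\le k<m$ and $[k]=j$. Either hypothesis implies $k\ge0$. Then $x_{k+1}\in W_m$ and $\lambda_{m,j}=\lambda_{k+1,j}$, and both claims follow from (2.1) at step $k$. □

The next lemma is the basis of everything that follows.

LEMMA 2.2. *If $p\in H$ and $\lambda_{m,i}\,s_i(p)=0$ for all $i$, then*

$$
\|x_m-x^*\|^2+\|p-x^*\|^2\le\|x_m-p\|^2.
$$

*Proof.* Since $x^*=P_H(x_0)$ and $p\in H$, we have $\langle x_0-x^*,p-x^*\rangle\le0$. By (2.2),

$$
\langle x_0-x_m,p-x^*\rangle=\sum_i\lambda_{m,i}\bigl(s_i(x^*)-s_i(p)\bigr)=\sum_i\lambda_{m,i}\,s_i(x^*)\ge0.
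$$

Subtracting gives $\langle x_m-x^*,p-x^*\rangle\le0$. Now expand $\|(x_m-x^*)-(p-x^*)\|^2$. □

We turn to Perkins's test. For $S\subset I$ define

$$
B_S=\bigcap_{i\in S}B_i,\qquad A_Sx=(\langle x,z_i\rangle)_{i\in S},\qquad r_{m,S}=(s_i(x_m))_{i\in S},
$$

where $\mathbb R^S$ has the Euclidean norm. Let $A_S^+$ be the Moore–Penrose inverse of $A_S$. Its norm is $\mu^{-1/2}$, where $\mu$ is the least positive eigenvalue of the Gram matrix of $\{z_i\}_{i\in S}$. For $S=\emptyset$ we take $B_S=X$, and $A_S$, $A_S^+$, and $r_{m,S}$ are zero.

A point $x_m+v$ lies in $B_S$ exactly when $A_Sv=r_{m,S}$. If this system is consistent, its solution of least norm is $A_S^+r_{m,S}$. Hence

$$
P_{B_S}(x_m)=x_m+A_S^+r_{m,S}\qquad\text{whenever } B_S\ne\emptyset. \tag{2.3}
$$

Fix constants $\gamma_S\ge\|A_S^+\|$, independent of $m$. We call $S$ *admissible at step $m$* if

$$
B_S\ne\emptyset, \tag{2.4a}
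$$

$$
\gamma_S\|r_{m,S}\|<s_j(x_m)\quad\text{for all } j\notin S, \tag{2.4b}
$$

$$
\lambda_{m,j}=0\quad\text{for all } j\notin S. \tag{2.4c}
$$

With $\gamma_S=2\|A_S^+\|$ these are conditions (2.10a)–(2.10c) of [10]. They are stated there in orthonormal coordinates, which does not affect any of the quantities involved.

THEOREM 2.3. *Let $S$ be admissible at step $m$, and let $p=P_{B_S}(x_m)$. Then $p\in H$, $C\subset S$, and*

$$
\|x_m-x^*\|^2+\|p-x^*\|^2\le\|x_m-p\|^2\le\|A_S^+\|^2\,\|r_{m,S}\|^2. \tag{2.5}
$$

*If $S=C$, then $p=x^*$.*

*Proof.* Put $d=\|x_m-p\|$. By (2.3), $d\le\|A_S^+\|\,\|r_{m,S}\|$. So (2.4b) shows that each $s_j$ with $j\notin S$ is positive at every point within distance $d$ of $x_m$.

One such point is $p$, and $s_i(p)=0$ for $i\in S$. Thus $p\in H$, and by (2.4c) Lemma 2.2 applies. This proves (2.5).

By (2.5), $x^*$ is also within distance $d$ of $x_m$, so $C\subset S$. Finally, if $S=C$, then $x^*\in B_S$. Hence $d\le\|x_m-x^*\|$, and (2.5) forces $p=x^*$. □

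To show that the test is eventually passed we need the convergence of the iterates. This is known [1], but Lemma 2.2 gives a quick proof.

LEMMA 2.4. $\lim_{m\to\infty}x_m=x^*$.

*Proof.* Let

$$
E_m=\|x_m-x^*\|^2+2\sum_i\lambda_{m,i}\,s_i(x^*)\ge0.
$$

With $i=[m]$ and $t=\lambda_{m+1,i}-\lambda_{m,i}$, we have $x_m=x_{m+1}+tz_i$. Therefore

$$
\begin{aligned}
E_m-E_{m+1}&=t^2+2t\langle z_i,x_{m+1}-x^*\rangle-2t\,s_i(x^*)\\
&=t^2-2t\,s_i(x_{m+1})\\
&=t^2+2\lambda_{m,i}\,s_i(x_{m+1})\ \ge\ \|x_{m+1}-x_m\|^2,
\end{aligned}
$$

where the last line uses (2.1). So $\{x_m\}$ is bounded and $\|x_{m+1}-x_m\|\to0$. By (2.2) the sequence lies in a finite dimensional space, and it suffices to show that every cluster point $p$ equals $x^*$.

Along a subsequence with $x_m\to p$, all points of $W_m$ tend to $p$, because the steps tend to zero. By Lemma 2.1, $p\in H$. If $s_j(p)>0$, then along this subsequence $W_m$ eventually misses $B_j$, so $\lambda_{m,j}=0$ by the same lemma. Lemma 2.2 therefore applies to all late terms of the subsequence, and it gives $\|p-x^*\|\le\|x_m-p\|\to0$. □

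Put $K=\gamma_C\|A_C\|$ and $\delta=\min_{j\notin C}s_j(x^*)>0$, with $\delta=\infty$ if $C=I$. By Lemma 2.4 there is an $M$ such that

$$
(1+K)\|x_k-x^*\|<\delta\qquad\text{for all } k\ge0 \text{ with } k>M-n. \tag{2.6}
$$

THEOREM 2.5. *For every $m$, $\gamma_C\|r_{m,C}\|\le K\|x_m-x^*\|$. For every $m>M$, the set $C$ is admissible at step $m$.*

*Proof.* Since $x^*\in B_C$, condition (2.4a) holds and $r_{m,C}=A_C(x^*-x_m)$. This gives the first claim. If $j\notin C$ and $k>M-n$, then by (2.6)

$$
s_j(x_k)\ge\delta-\|x_k-x^*\|>K\|x_k-x^*\|\ge\gamma_C\|r_{k,C}\|.
$$

Let $m>M$. Taking $k=m$ gives (2.4b). The same inequality shows that $W_m$ misses $B_j$, so (2.4c) follows from Lemma 2.1. □

We can now assemble Perkins's theorem. At step $m$, let $C_m$ be an admissible set of least cardinality, and put

$$
\rho_m=\gamma_{C_m}\|r_{m,C_m}\|,\qquad p_m=P_{B_{C_m}}(x_m).
$$

If no set is admissible, put $\rho_m=\infty$.

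THEOREM 2.6. *Whenever $\rho_m<\infty$, we have $p_m\in H$ and*

$$
\|x_m-x^*\|^2+\|p_m-x^*\|^2\le\rho_m^2.
$$

*For all $m>M$, we have $C_m=C$, $p_m=x^*$, and $\rho_m\le K\|x_m-x^*\|$. In particular, $\rho_m\to0$.*

*Proof.* The first statement is contained in Theorem 2.3. For $m>M$ the set $C$ is admissible by Theorem 2.5, and it lies in every admissible set by Theorem 2.3. Hence $C_m=C$. The remaining claims follow from those two theorems and Lemma 2.4. □

Thus, for any $\varepsilon>0$, the rule "stop when $\rho_m<\varepsilon$" terminates, and $p_m$ is then a point of $H$ within $\varepsilon$ of $x^*$.

*Remark* 2.7. Take $\gamma_S=2\|A_S^+\|$. Then Theorem 2.3 contains Theorem 2.10 and Lemmas 2.18 and 3.1 of [10]. Theorems 2.5 and 2.6 contain Lemma 2.14 and Theorems 2.16 and 2.17 of [10].

Perkins's threshold is also retained. He assumes $C\ne\emptyset$. For $C\ne I$ he requires $\|x_k-x^*\|<\varepsilon_C/(3\kappa_C)$ for $k>M-n$, where $\varepsilon_C<\delta$ and $\kappa_C=\|A_C^+\|\,\|A_C\|\ge1$. Since $1+K=1+2\kappa_C\le3\kappa_C$, his $M$ satisfies (2.6). For $C=I$, every $M$ does.

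*Remark* 2.8. The choice $\gamma_S=\|A_S^+\|$ weakens the test and halves the bound attached to each set. Perkins notes the halved bound for large $m$ with $C_m=C$ [10, section 3]; by (2.5) it holds for every admissible set. The constant in (2.5) cannot be reduced, since equality holds when $n=1$, $x_0\notin H$, $m=0$, and $S=\{0\}$.

## 3. Implementation and an application.

The definition of $C_m$ appears to call for a search through all subsets of $I$. The following observation avoids this.

PROPOSITION 3.1. *If $S$ is admissible at step $m$, then $s_i(x_m)<s_j(x_m)$ for all $i\in S$ and $j\notin S$.*

*Proof.* Let $p=P_{B_S}(x_m)$. Since $s_i(p)=0$, (2.3) and (2.4b) give

$$
s_i(x_m)\le\|x_m-p\|\le\gamma_S\|r_{m,S}\|<s_j(x_m).\qquad\square
$$

To find $C_m$, sort the indices by increasing $s_i(x_m)$ and test the $n+1$ initial segments, beginning with the empty one. The first to pass is $C_m$. The point $p_m$ is then obtained from the minimum norm problem (2.3), for which Perkins uses conjugate gradients.

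When the normals are independent, one constant serves for all sets. Write $A=A_I$.

PROPOSITION 3.2. *If $z_0,\dots,z_{n-1}$ are linearly independent, then $\|A_S^+\|\le\|A^+\|$ for every $S$, and $I$ is admissible at every step.*

*Proof.* The Gram matrix $G$ of all the $z_i$ is positive definite. By the Rayleigh quotient, the least eigenvalue of a principal submatrix of $G$ is at least that of $G$, which proves the inequality. Since $A$ is onto, $B_I\ne\emptyset$. Conditions (2.4b) and (2.4c) are vacuous for $S=I$. □

In this case $\rho_m$ is finite for all $m$, and section 2 applies with $\gamma_S=\|A^+\|$. It also applies with $\gamma_S=2\|A^+\|$, which is the variant (3.1a)–(3.1c) of [10].

For isotone regression in $\mathbb R^q$, $q\ge2$, take $f_i=0$ and $z_i=(u_{i+1}-u_{i+2})/\sqrt2$ for $0\le i\le q-2$, where $u_1,\dots,u_q$ is the standard basis. Then $G=\operatorname{tridiag}(-\tfrac12,1,-\tfrac12)$, with eigenvalues $1-\cos(k\pi/q)$ for $1\le k\le q-1$. Hence every admissible set $S$ gives

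$$
\|x_m-x^*\|\le\frac{\|r_{m,S}\|}{\sqrt2\,\sin(\pi/(2q))}. \tag{3.1}
$$

Perkins reports results for $q=31$, $x_0=(15,14,\dots,-15)$, and $S=C=I$ [10, Table 3.1]. Each bound in his table is about $2.01$ times the true error. The right side of (3.1) is half of his bound, so on his data it exceeds the true error by less than one percent.
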